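# A SHORT PROOF OF THE SAMPLE BOUND FOR LEARNING $C^2$ AND HÖLDER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cooper gave numbers of uniform random samples sufficient to learn a $C^2$ or Hölder function $f:[0,1]^k\to\mathbb R$ by Delaunay interpolation, with error below $\epsilon$ and probability above $1-\delta$. One short, self-contained argument is given here for both classes. It shows that

$$m\ \ge\ k^{k/2}\Big(\frac C\epsilon\Big)^{k/\alpha}\Big(\frac k2\ln k+\frac k\alpha\ln\frac C\epsilon+\ln\frac1\delta\Big)$$

samples suffice. For $\alpha=2$ this is exactly Cooper's $C^2$ bound, and for $0<\alpha\le1$ it is his Hölder bound with $3C$ improved to $C$.

The guarantee covers the whole convex hull of the samples when $k=1$, and the cube minus a thin boundary layer when $k\ge2$. Without this restriction the original statement is false. At a single interior point,

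$$m\ \ge\ k^{k/2}\Big(\frac C\epsilon\Big)^{k/\alpha}\Big(k\ln2+\ln\frac1\delta\Big)$$

samples suffice, which matches the order of the number necessary.

**AMS Subject Classification:** 68T05, 26B35, 41A05

**Key Words:** function learning, Delaunay triangulation, $C^2$ functions, Hölder functions

## 1. Introduction

A natural way to learn a function from examples is to interpolate between them. Draw $m$ independent uniform samples from $[0,1]^k$ and form their Delaunay triangulation, in which no sample lies inside the circumsphere of any simplex. Interpolating $f$ linearly on each simplex gives a function $\tilde f$ on the convex hull of the samples. We say that $\tilde f$ *succeeds* at $x$ if it is defined there and $|f(x)-\tilde f(x)|<\epsilon$. Otherwise it *fails* at $x$.

The main results of Cooper [4, Theorems 1 and 5] give sample sizes for success with probability above $1-\delta$. His proofs put a sample in every cell of a grid, infer that every Delaunay sphere is small, and bound the error by the radius. The error bound is quoted from Omohundro [8] for $C^2$ functions, and comes from two lemmas on extremal functions in the Hölder case.

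The inference about spheres is invalid near the boundary, where Delaunay edges are known to be longer [1], [3]. In fact, **for $k\ge2$ the theorems are false as printed**, so they cannot be proved verbatim. We prove them with no increase in sample size after removing a boundary layer at most one and a half cells wide. That width is optimal up to an absolute constant.

The proof never needs the radius $R$ of a sphere to be small. If $c$ is its center, the error at $x$ is controlled by $R^2-|x-c|^2$ for both classes of functions, and this quantity can be bounded one coordinate at a time. No extremal functions or outside error estimates are needed. Lemma 1 and Theorem 2 contain the whole proof. Section 3 treats the lower bounds of [4], and Section 4 gives the counterexamples to the printed theorems.

Several ingredients are borrowed. The grid and union bound are as in [4]. For $C^2$ functions, Lemma 1 is Waldron's estimate [10], and the identity behind it goes back at least to [8] and Rajan [9]. The passage to Hölder functions by concavity is familiar from Bernstein polynomials [6]. Har-Peled and Harb [5] also separate an inner cube from a boundary layer, and control Delaunay edges by finding a sample in each of a family of cones. Belkin, Hsu and Mitra [2] bound the error of simplicial interpolation through the largest simplex diameter. The step added here is the coordinatewise comparison (3).

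## 2. Learning $C^2$ and Hölder Functions

Fix $C>0$. We consider two classes of functions on $[0,1]^k$:

- *Hölder functions* of order $0<\alpha\le1$, which satisfy $|f(y)-f(x)|\le C|y-x|^\alpha$;
- *$C^2$ functions* whose second derivative in every unit direction is at most $2C$ in absolute value. For these we put $\alpha=2$.

The second condition is the reading of "a bound on the partial second derivatives" under which the error estimate quoted in [4] is valid. If only the entries of the Hessian are bounded by $2C$, the condition holds with $kC$ in place of $C$. Section 4 shows that the distinction matters.

In either class, for each $x$ there is a vector $g$ such that

$$|f(y)-f(x)-g\cdot(y-x)|\le C|y-x|^\alpha\qquad\text{for all }y\in[0,1]^k.\tag{1}$$

Take $g=0$ in the Hölder case. In the $C^2$ case take $g=\nabla f(x)$ and use Taylor's theorem.

### 2.1. One Error Bound for Both Classes

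**Lemma 1.** *Let $f$ belong to either class. On a simplex with circumcenter $c$ and circumradius $R$, the linear interpolant satisfies*

$$|f(x)-\tilde f(x)|\le C\,\big(R^2-|x-c|^2\big)^{\alpha/2}.$$

*Proof.* Write $x=\sum\lambda_iv_i$ as a convex combination of the vertices. Since $\sum\lambda_i(v_i-x)=0$,

$$R^2=\sum\lambda_i|v_i-c|^2=\sum\lambda_i|v_i-x|^2+|x-c|^2.$$

For the same reason, the linear term cancels when (1) is averaged over $y=v_i$. As $t^{\alpha/2}$ is concave,

$$|\tilde f(x)-f(x)|\le C\sum\lambda_i|v_i-x|^\alpha\le C\Big(\sum\lambda_i|v_i-x|^2\Big)^{\alpha/2}.\qquad\square$$

### 2.2. Sufficient Samples for Reliable Learning

**Theorem 2.** *Let $f$ belong to either class, let $\epsilon>0$ and $0<\delta<1$, and put*

$$s=\frac{1}{\sqrt k}\Big(\frac\epsilon C\Big)^{1/\alpha}.$$

*(a) If*

$$m\ge s^{-k}\Big(k\ln\frac1s+\ln\frac1\delta\Big),\tag{2}$$

*then with probability greater than $1-\delta$, $\tilde f$ succeeds simultaneously at all points of $[\frac{3s}2,1-\frac{3s}2]^k$ and, when $k=1$, at all points of the convex hull of the samples.*

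*(b) If $m\ge s^{-k}(k\ln2+\ln\frac1\delta)$ and $x\in[s,1-s]^k$ is fixed, then $\tilde f$ succeeds at $x$ with probability greater than $1-\delta$.*

*Proof.* We may assume $s\le\frac12$. Otherwise both inner cubes are empty, and for $k=1$ Lemma 1 applies with $R\le\frac12<s$.

Let $B=I_1\times\dots\times I_k\subseteq[0,1]^k$ be a cube made of $N^k$ cells of side $s$. For (a), take $N=\lfloor1/s\rfloor$ and center $B$ in the unit cube. For (b), take $N=2$ and center $B$ at $x$. The probability that some cell has no sample in its interior is at most

$$N^k(1-s^k)^m<N^ke^{-ms^k}\le\delta.$$

Suppose, then, that every cell has one.

Let $x\in B$ be at distance at least $s$ from the boundary of $B$. This covers the inner cube in (a) and the given point in (b). Each orthant at $x$ contains a corner cell of $B$, hence a sample, so no hyperplane strictly separates $x$ from the samples. Thus $x$ lies in a Delaunay simplex, say with circumcenter $c$ and circumradius $R$.

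Take a cell containing the point of $B$ nearest to $c$, and a sample $y$ in its interior. If $c_j\in I_j$, then $|y_j-c_j|<s$. If $c_j\notin I_j$, then $y_j$ is within $s$ of the end of $I_j$ facing $c_j$, so it lies between $c_j$ and $x_j$. In both cases

$$(y_j-c_j)^2<(x_j-c_j)^2+s^2.\tag{3}$$

Now sum over $j$. Since $y$ is not inside the circumsphere,

$$R^2\le|y-c|^2<|x-c|^2+ks^2,$$

and Lemma 1 gives $|f(x)-\tilde f(x)|<C(s\sqrt k)^\alpha=\epsilon$.

Finally, consider (a) with $k=1$. A Delaunay interval with $R\ge s$ would have its midpoint in $[s,1-s]\subseteq B$, and so would have a sample in its interior. Hence $R<s$ for every interval, and Lemma 1 gives success on the whole hull. $\square$

For $\alpha=2$, condition (2) is the sample size of [4, Theorem 1]. A Hölder function with constant $C$ also has constant $3C$, and using $3C$ turns (2) into the sample size of [4, Theorem 5]. Functions on $[0,\rho]^k$ are handled by rescaling, which replaces $C$ by $C\rho^\alpha$.

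The boundary layer can be recovered if the learner evaluates $\tilde f$ slightly farther inside.

**Corollary 3.** *Let $s\le\frac29$, and suppose that $\tilde f$ succeeds throughout $Q=[\frac{3s}2,1-\frac{3s}2]^k$. For $x\in[0,1]^k$, let $x+h$ be the nearest point of $Q$. Then*

$$|f(x)-\tilde f(x+h)|<3\epsilon\quad\text{in the Hölder case,}$$

$$|f(x)-2\tilde f(x+h)+\tilde f(x+2h)|<8\epsilon\quad\text{in the }C^2\text{ case.}$$

*Proof.* Each $|h_j|\le\frac{3s}2$, so $C|h|^\alpha\le(\frac32)^\alpha\epsilon$. This gives the first bound. For the second, $s\le\frac29$ ensures $x+2h\in Q$, and (1) at the point $x+h$ gives $|f(x)-2f(x+h)+f(x+2h)|\le2C|h|^2\le\frac92\epsilon$. Replacing $f$ by $\tilde f$ at the two points of $Q$ costs less than $3\epsilon$. $\square$

Applying this with $\epsilon/3$ shows that, for small $\epsilon$, Cooper's exact Hölder sample size suffices for the modified learner on the entire cube.

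## 3. Necessary Samples for Reliable Learning

Write $r=(\epsilon/C)^{1/\alpha}$, and let $\omega_k$ be the volume of the unit ball. The next result is Cooper's empty-ball argument [4, Theorems 8 and 10] with its constant corrected.

**Theorem 4.** *Let $r<\frac12$, $V=\omega_kr^k$ and $x_0\in[r,1-r]^k$. If*

$$m\le\Big(\frac1V-1\Big)\ln\frac1\delta,$$

*then for $f(x)=C|x-x_0|^\alpha$, interpolation over any triangulation of the samples fails at $x_0$ with probability at least $\delta$.*

*Proof.* The function is in the relevant class, because $t^\alpha$ is subadditive for $\alpha\le1$ and the Hessian is $2CI$ for $\alpha=2$. With probability $(1-V)^m\ge e^{-mV/(1-V)}\ge\delta$, no sample lies within $r$ of $x_0$. Then all sampled values, and all their convex combinations, are at least $\epsilon$, whereas $f(x_0)=0$. $\square$

Fix $k$, $C$ and $\alpha$. For small $\epsilon$ and $\delta\le\frac12$, Theorems 2(b) and 4 show that the number of samples required at an interior point is

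$$m=\Theta\Big(\big(\tfrac1\epsilon\big)^{k/\alpha}\ln\tfrac1\delta\Big).$$

So at a single point, the term $\ln\frac1\epsilon$ separating the bounds of [4] disappears. A similar logarithmic difference between uniform and average error is known for random sampling in general; see [7].

The larger threshold $(\sqrt k/(2r))^k\ln\frac1\delta$ printed in [4] is incorrect for the classes of Section 2. To see this, take $k=3$ and $x\in[r,1-r]^3$. Suppose every open half of the ball of radius $r$ about $x$ contains a sample. Then $x$ lies in a Delaunay simplex, and some sample $y$ satisfies $|y-x|<r$ and $(y-x)\cdot(c-x)\ge0$. Hence $R^2\le|y-c|^2<r^2+|x-c|^2$, and $\tilde f$ succeeds at $x$ by Lemma 1.

Each half-ball has volume $2\pi r^3/3>2r^3$. In a sufficiently fine grid based at $x$, each therefore contains a union of cells of volume at least $2r^3$. The number $K$ of such unions is finite and independent of $x$, $f$ and $m$. So the failure probability is at most $Ke^{-2r^3m}$, which for large $m$ is less than $\delta=e^{-1.8r^3m}$. Yet $m$ is below the printed threshold for this $\delta$, because $(2/\sqrt3)^3<1.8$.

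## 4. Necessity of the Restrictions

Solved for $\delta$, the sufficiency theorems of [4] assert that for all large $m$ the probability of an error of $\epsilon$ or more is below

$$s^{-k}e^{-ms^k},\tag{4}$$

where $s$ is computed with $3C$ in the Hölder case. The following lemma produces counterexamples.

**Lemma 5.** *Let $f$ be continuous, and let $\mathcal S$ be a nondegenerate simplex in $(0,1)^k$ on which the linear interpolation error somewhere exceeds $\epsilon$. Suppose its circumball meets the cube in volume less than $\eta<1$. Then there are $\gamma>0$ and a ball $U$ such that, for all $m>k$, with probability at least $\gamma(1-\eta)^m$, $\tilde f$ is defined and has error greater than $\epsilon$ throughout $U$.*

*Proof.* By continuity, the error exceeds $\epsilon$ on some closed ball $U$ in the interior of $\mathcal S$. This property and the volume bound persist when the vertices are moved slightly. With some probability $\gamma>0$, the first $k+1$ samples form such a perturbed simplex. Given these, the others miss its circumball with probability at least $(1-\eta)^m$, and then the simplex is Delaunay. $\square$

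If $\eta<1-e^{-s^k}$, the lemma contradicts (4) for large $m$. It does so whether the error is measured uniformly, at a fixed point of $U$, or at a uniformly random point.

**The whole convex hull cannot be covered when $k\ge2$.** Let $f(x)=x_1^2$ and $\epsilon<\frac1{16}$. This function is $C^2$ with $C=1$, and Hölder of every order with $C=2$. Given $0<\eta<1$, take the sphere with center $(\frac12,\dots,\frac12,-L)$ and radius $L+\eta/2$. For large $L$, its top is a graph over the face $x_k=0$ with heights in $(0,\eta/2]$, so its ball meets the cube in volume less than $\eta$.

Choose $k+1$ affinely independent points of this graph in the open cube, two of them with first coordinates $\frac14$ and $\frac34$. The error at the midpoint of those two is $\frac1{16}$, so Lemma 5 applies. Since $\eta$ is arbitrary, no change of constants in (4) can repair the statement.

**The layer cannot be much thinner.** The point $(\frac s3,\dots,\frac s3)$ is outside the convex hull whenever the corner $\sum x_j\le ks/3$ has no sample. That corner has volume at most $(ks/3)^k/k!\le(e/3)^ks^k$, which is less than $1-e^{-s^k}$ for small $s$. The failure probability then exceeds (4) for large $m$. Thus $\frac{3s}2$ cannot be replaced by $\frac s3$ in Theorem 2(a).

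**A bound on the Hessian entries is not enough.** Let $k=13$ and $f(x)=(x_1+\dots+x_k)^2$. Every entry of the Hessian is $2$, so the entrywise reading would allow $C=1$ and $\epsilon=ks^2$. Take $s$ small and consider the sphere of radius $R=1.001s$ about the center of the cube. Inscribe a simplex having as an edge the diameter parallel to $(1,\dots,1)$.

The error at the center is $kR^2>\epsilon$. Since $\omega_{13}<0.911$, the ball has volume less than $\eta=0.93s^k$, and $\eta<1-e^{-s^k}$ for small $s$. By Lemma 5, the bound (4) fails under this reading even in the middle of the cube.

## References

[1] E.M. Arkin, A. Fernández Anta, J.S.B. Mitchell, M.A. Mosteiro, Probabilistic bounds on the length of a longest edge in Delaunay graphs of random points in $d$-dimensions, *Computational Geometry*, **48** (2015), 134-146.

[2] M. Belkin, D. Hsu, P.P. Mitra, Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate, arXiv:1806.05161 (2018).

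[3] M. Bern, D. Eppstein, F. Yao, The expected extremes in a Delaunay triangulation, *International Journal of Computational Geometry and Applications*, **1** (1991), 79-91.

[4] D.A. Cooper, Learning $C^2$ and Hölder functions, *International Journal of Pure and Applied Mathematics*, **32** (2006), 71-82.

[5] S. Har-Peled, E. Harb, Revisiting random points: Combinatorial complexity and algorithms, arXiv:2208.03829 (2022).

[6] M. Kac, Une remarque sur les polynômes de M. S. Bernstein, *Studia Mathematica*, **7** (1938), 49-51.

[7] D. Krieg, M. Ullrich, Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066 (2026).

[8] S.M. Omohundro, The Delaunay triangulation and function learning, International Computer Science Institute, *Technical Report* TR-90-001 (1990).

[9] V.T. Rajan, Optimality of the Delaunay triangulation in $\mathbb R^d$, *Discrete and Computational Geometry*, **12** (1994), 189-202.

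[10] S. Waldron, The error in linear interpolation at the vertices of a simplex, *SIAM Journal on Numerical Analysis*, **35** (1998), 1191-1200.
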